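# The memory cost of removing conflict terms in multitask and continual learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward error analysis shows that gradient descent on several tasks carries a conflict term: the inner product of the task gradients in multitask learning, and their Lie bracket in continual learning. We determine how far any optimizer can go in removing these terms. With $n$ parameters and learning rate $h$, following the conflict-free modified equation with drift $O(h^p)$, $p>1$, takes $\Theta(n^k\log(1/h))$ bits of memory. Here $k$ is the least positive integer with $1+k+\dots+k^{D-1}\ge p$, and $D$ is a combinatorial depth of the task schedule. For a single pass over two tasks, subquadratic memory can only exchange one conflict term for the other: their weights must sum to one. Improving the known $O(h^3)$ drift for the multitask or the continual modified equation takes cubic memory. The lower bounds hold for arbitrary randomized learners and strongly convex tasks.

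## 1 Introduction

**Backward Error Analysis** (BEA) describes an optimizer by a modified differential equation that its iterates follow closely. For gradient descent, it reveals a flatness bias called **Implicit Gradient Regularization** (IGR) [2, 3]. Dherin [1] applied BEA to two tasks and found a conflict term next to the IGR terms. It is the gradient inner product when the tasks are trained together, and the Lie bracket of the gradients when they are trained in sequence. Both descriptions have drift $O(h^3)$. That paper suggests designing continual learning methods around the bracket, which has since been used to compare training orders [4, 5] and to predict forgetting from a small stored summary [6]. This raises the question of whether a better optimizer can keep the IGR terms and drop the conflict.

The obstacle is memory. Many continual learning methods store approximate second-order expansions of past tasks [7], and memory bounds are known for continual PAC learning [8] and for quadratic retention problems [9]. In distributed minimization, accuracy $\varepsilon$ needs $\Omega(n\log(1/\varepsilon))$ bits [10]. The closest result to ours is due to Arjevani and Shamir [11], who show that one round of communication needs $\Omega(n^2)$ bits on quadratics. This is the counterpart of our simplest case, at constant relative accuracy. Their bounds for several rounds assume a linear span structure on the algorithm.

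**Our contribution:** We find the optimal memory, up to constant factors, for every drift order and every fixed schedule, with no structural assumption on the learner (Theorem 4.2 and Corollary 4.3). We then show that the two modified equations of [1] lie on a line of equations that are cheap to follow, and that both leaving this line and improving the drift along it are expensive (Theorem 5.1).

The lower bound combines an alternating chain of losses, as in [11], with the round-by-round argument for pointer chasing [12], which [8] also uses. Our pointers are real vectors passed through random tensors, and the main step is an entropy inequality whose constants do not depend on the dimension. The matching learner adapts the classical ideas of waveform relaxation [13] and Newton iteration on power series [14].

## 2 Background on modified equations and memory

Training starts at $\theta=0\in\mathbb R^n$. The norm of a multilinear map is its supremum over unit vectors. A **task** is a smooth loss whose derivatives of every positive order have norm at most $1$ on the unit ball. For $K\ge2$ tasks, the **conflict-free equation** is

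$$\dot\theta=-\nabla\widetilde L(\theta),\qquad \widetilde L=\sum_{i=1}^K\Big(L_i+\frac h4\|\nabla L_i\|^2\Big).\tag{1}$$

Write $g_i=\nabla L_i$ and $H_i=\nabla^2L_i$, so that $[g_1,g_2]=H_2g_1-H_1g_2$. For two tasks, we add the conflict terms with weights $\lambda$ and $\mu$:

$$\dot\theta=-\nabla\widetilde L-\frac{\lambda h}2\nabla\langle g_1,g_2\rangle+\frac{\mu h}2[g_1,g_2].\tag{2}$$

By [1], one gradient step on $L_1+L_2$ lands within $O(h^3)$ of the solution $\theta(h)$ for $(\lambda,\mu)=(1,0)$. A step on $L_1$ followed by a step on $L_2$ does so for $(\lambda,\mu)=(0,1)$. We reverse the usual direction of BEA: we fix the equation and ask which optimizers can follow it.

**Definition 2.1.** A *schedule* is a sequence $\sigma=(\sigma_1,\dots,\sigma_r)$ in $\{1,\dots,K\}$ that contains every task. A *learner with $B$ bits* runs in $r$ phases. In phase $s$ it sees the whole function $L_{\sigma_s}$, the state left by the previous phase, and a shared random seed. If $s<r$, it writes a new state in $\{0,1\}^B$. If $s=r$, it outputs $\hat\theta\in\mathbb R^n$. These maps need only be measurable, and may depend on $n$, $h$ and $\sigma$. The learner's *drift* from an equation with solution $\theta(t)$ is

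$$\sup_{L_1,\dots,L_K}\big(\mathbb E\|\hat\theta-\theta(h)\|^2\big)^{1/2}.$$

A phase may contain any amount of computation. The state holds everything that survives a task switch, including the parameters and any stored data.

Throughout, the positive constants $c,C,n_0,h_0$ and those in $O(\cdot)$ may depend on $\sigma,k,p,\lambda,\mu$, but **never on $n$, $h$ or $B$**. All statements are for $n\ge n_0$ and $0<h\le h_0$. We say that **order $p$ costs $\Theta(n^k\log(1/h))$ bits** if both of the following hold:

- Some learner with at most $Cn^k\log(1/h)$ bits has drift at most $Ch^p$.
- For every $A>0$, each learner with drift at most $Ah^p$ has at least $cn^k\log(1/h)$ bits. Here $c$ and $h_0$ may depend on $A$.

As a first example, pick $i\ne\sigma_r$. Let $L_i=-\langle w,\theta\rangle$ with $w$ uniform in the unit ball, and let the other losses be zero. Both (1) and (2) give $\theta(h)=hw$. For each seed there are at most $2^B$ outputs, and $2^B$ balls of radius $2^{-(B+1)/n}$ cover at most half of the unit ball. Therefore

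$$\text{drift}\ \ge\ \frac h{\sqrt2}\,2^{-(B+1)/n},\tag{3}$$

so every order $p>1$ needs at least $cn\log(1/h)$ bits.

## 3 Entropy of random tensor contractions

We show that an uncertain tensor, applied to independent uncertain vectors, has an uncertain value.

Let $S$ denote differential entropy in nats, equal to $-\infty$ for a law without a density. We use its standard properties [15], including the Gaussian bound

$$S(X)\le\frac m2\log\big(2\pi e\,\mathbb E\|X\|_2^2/m\big),\qquad X\in\mathbb R^m,\tag{4}$$

where $\|\cdot\|_2$ is the Euclidean norm of an array.

Fix an even $d\ge2$ and put $\kappa=\frac12\log(2\pi e/d)$. The **deficit** of a bounded random array $X$ with $m$ entries, given $Z$, is

$$\Delta(X\mid Z)=\kappa-S(X\mid Z)/m.$$

Call $X$ *normalized* if $\|X\|_2^2\le m/d$ surely. By (4), a normalized array has nonnegative deficit.

Let $\mathcal T_q$ be the unit ball of $q$-linear forms on $\mathbb R^d$, and identify $\mathcal T_1$ with the unit ball of $\mathbb R^d$. An element of $\mathcal T_q$ consists of $d^{q-1}$ vectors of length at most $1$, so it is normalized. For $P=(P^1,\dots,P^k)\in\mathcal T_{k+1}^k$ and $w=(w^1,\dots,w^k)\in(\mathbb R^d)^k$, define

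$$P(w)=\big(P^i(w^1,\dots,w^k,\cdot)\big)_{i\le k}\in(\mathbb R^d)^k.$$

This map is homogeneous of degree $k$ and sends $\mathcal T_1^k$ into itself.

**Lemma 3.1.** *A uniform element of $\mathcal T_q$ has deficit bounded in terms of $q$ alone.*

*Proof.* Let $G$ have $m=d^q$ independent standard Gaussian entries. The unit sphere has a $1/(2q)$-net of size at most $(4q+1)^d$, and $\|G\|$ is at most twice the maximum of $|G|$ over $q$-tuples from this net. A union bound gives $\|G\|\le C_q\sqrt d$ with probability at least $1/2$. The density of $G$ is at most $(2\pi)^{-m/2}$, so

$$\operatorname{vol}(\mathcal T_q)\ge\tfrac12\big(2\pi/(C_q^2d)\big)^{m/2}.$$

The deficit is therefore at most $\frac12+\log(2C_q)$. ∎

**Lemma 3.2.** *Let $Q\in\mathbb R^{m\times d}$ and $v\in\mathbb R^d$ be independent and normalized. Then*

$$\Delta(Qv\mid v)\le2\Delta(Q)+4\Delta(v)+4.\tag{5}$$

*Consequently, if $P\in\mathcal T_{k+1}^k$ and $w\in\mathcal T_1^k$ are independent given $Z$, then*

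$$\Delta(P(w)\mid w,Z)\le C_k\big(1+\Delta(P\mid Z)+\Delta(w\mid Z)\big).\tag{6}$$

*Proof.* We may assume that the right sides are finite. Put $N=d/2$, and let $\omega\le(2\pi e/N)^{N/2}$ be the volume of the unit ball in $\mathbb R^N$.

First, write $v=(y,y')$ in any fixed orthogonal splitting $\mathbb R^N\oplus\mathbb R^N$. The function $\|y\|^{-N/2}/(2\omega^2)$ is a probability density on the product of the two unit balls. Gibbs' inequality gives

$$d(\kappa-\Delta(v))\le\log(2\omega^2)+\frac d4\,\mathbb E\log\|y\|.$$

Since $\log(2\omega^2)\le d\kappa+d\log2$, we get

$$\mathbb E\log\|y\|\ge-4\Delta(v)-4\log2.\tag{7}$$

Second, let $(U,U')$ be a fixed orthogonal matrix, split into two groups of $N$ columns. As $\|QU'\|_2^2\le m$, bound (4) gives $S(QU')\le mN(\kappa+\frac12\log2)$. By subadditivity,

$$S(QU)\ge S(Q)-S(QU')\ge mN\big(\kappa-2\Delta(Q)-\tfrac12\log2\big).\tag{8}$$

Now let the columns of $V\in\mathbb R^{d\times N}$ be independent copies of $v$, independent of $Q$. Gram–Schmidt gives $V=UR$, where $R$ is triangular and $R_{ii}$ is the distance from column $i$ to the span of the earlier columns. The orthogonal complement of that span contains an $N$-dimensional subspace. Conditioning on the earlier columns, we see that the lower bound (7) holds for $\mathbb E\log R_{ii}$.

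Right multiplication by $R$ has Jacobian $(\det R)^m$ on $m\times N$ matrices. Hence

$$\begin{aligned}N\,S(Qv\mid v)&\ge S(QV\mid V)=S(QU\mid V)+m\sum_i\mathbb E\log R_{ii}\\&\ge mN\big(\kappa-2\Delta(Q)-4\Delta(v)-\tfrac92\log2\big),\end{aligned}$$

which proves (5).

For (6), let $Q_i$ be the array obtained by inserting $w^1,\dots,w^i$ into $P$. It is normalized, since it is a tuple of forms of norm at most $1$. Given $Z$ and $w^{<i}$, the array $Q_{i-1}$ is independent of $w^i$. Applying (5) conditionally and averaging gives

$$\Delta(Q_i\mid Z,w^{\le i})\le2\Delta(Q_{i-1}\mid Z,w^{<i})+4\Delta(w^i\mid Z,w^{<i})+4.$$

The deficits $\Delta(w^i\mid Z,w^{<i})$ are nonnegative, and by the chain rule they sum to $k\Delta(w\mid Z)$. Iterating from $Q_0=P$ to $Q_k=P(w)$ proves (6). ∎

## 4 Optimal drift and memory in replay settings

The optimal drift order depends on the schedule through a single number.

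**Definition 4.1.** The *depth* of a sequence in $\{1,\dots,K\}$ is the least number of consecutive blocks into which it can be cut so that each block misses at least one of the $K$ tasks.

A schedule has depth at least $2$, and a single pass has depth exactly $2$. Two tasks alternating for $r$ phases have depth $r$. More generally, cycling through $K$ tasks for $r$ phases gives depth $\lceil r/(K-1)\rceil$.

For an integer $k\ge1$, put

$$a_j=a_j(k)=1+k+\dots+k^{j-1},\qquad\text{so that } a_0=0,\quad a_j=1+ka_{j-1}.$$

**Theorem 4.2.** *Fix a schedule of depth $D$ and an integer $k\ge1$, and measure drift from the conflict-free equation (1).*

*(a) Every learner with $B$ bits has drift at least*

$$h^{a_D}\big(c\,e^{-CB/n^{k+1}}-Ch\big).\tag{9}$$

*This holds already for polynomial tasks of degree at most $k+1$ whose Hessians lie between $\frac14I$ and $\frac34I$ on the unit ball.*

*(b) Some deterministic learner with at most $Cn^k\log(1/h)$ bits has drift at most $Ch^{a_D}$.*

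*Proof of (a).* We build a random chain of tensors, show that the flow computes the end of the chain, and show that the learner cannot.

**The tasks.** Cut the schedule into $D$ blocks, where block $j$ misses task $\tau_j$. Then $\tau_j\ne\tau_{j-1}$, since otherwise two blocks could be merged.

Let $n\ge2kD$ and $d=2\lfloor n/(2kD)\rfloor\ge n/(2kD)$. Split the parameters into groups $x_1,\dots,x_D\in(\mathbb R^d)^k$. Any leftover coordinates will stay zero along the flow.

Draw $w_1\in\mathcal T_1^k$ and $P_2,\dots,P_D\in\mathcal T_{k+1}^k$ uniformly and independently, and put $w_j=P_j(w_{j-1})$. With $\varepsilon=1/(4Dk(k+1)!)$, define

$$\ell_1=-\varepsilon\langle x_1,w_1\rangle,\qquad\ell_j=-\varepsilon\langle x_j,P_j(x_{j-1})\rangle,\qquad L_i=\tfrac14\|\theta\|^2+\sum_{j:\,\tau_j=i}\ell_j.\tag{10}$$

Each $\ell_j$ is a sum of $k$ multilinear forms of degree at most $k+1$ and norm at most $\varepsilon$. On the unit ball, its derivatives thus have norm at most $\varepsilon k(k+1)!=1/(4D)$. So the $L_i$ are tasks with the stated Hessian bounds.

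**The flow computes $w_D$.** Rescale by $t=hu$ and $x_j=h^{a_j}y_j$. Say that a term of $\widetilde L$ has *weight* $\gamma$ if it becomes $h^\gamma$ times a function of $y$. Its contribution to $dy_j/du$ then carries the factor $h^{1+\gamma-2a_j}$, which is $O(h)$ when $\gamma\ge2a_j$.

The terms $\ell_j$ within one task involve disjoint variables, because $\tau_j\neq\tau_{j-1}$. Also, $\langle\theta,\nabla\ell_j\rangle$ is a multiple of $\ell_j$ by homogeneity. Hence $\widetilde L$ is $\sum_j\ell_j$ plus constant multiples of the other terms in this table.

| Term | Weight | Variables involved |
|---|---|---|
| $\ell_j$ | $2a_j-1$ | $x_{j-1},x_j$ |
| $h\ell_j$ | $2a_j$ | $x_{j-1},x_j$ |
| $\lVert x_j\rVert^2$ and $h\lVert x_j\rVert^2$ | $\ge2a_j$ | $x_j$ |
| $h\lVert\nabla_{x_j}\ell_j\rVert^2$ | $2a_j-1$ | $x_{j-1}$ only |
| $h\lVert\nabla_{x_{j-1}}\ell_j\rVert^2$ | $4a_j-2a_{j-1}-1$ | $x_{j-1},x_j$ |

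For $j=1$, the fourth row is constant and the fifth is absent. Since $a_j\ge a_{j-1}+1$, the only contribution to $dy_j/du$ that is not $O(h)$ comes from $\ell_j$. On bounded sets we obtain

$$y_1'=\varepsilon w_1+O(h),\qquad y_j'=\varepsilon P_j(y_{j-1})+O(h).\tag{11}$$

Without the error terms, the solution from zero is $y_j=c_ju^{a_j}w_j$, where $c_1=\varepsilon$ and $c_j=\varepsilon c_{j-1}^k/a_j$. All tensors have norm at most $1$, so the error bounds and Lipschitz constants in (11) do not depend on $n$ or on the draw. Gronwall's inequality on $0\le u\le1$ gives

$$x_D(h)=h^{a_D}\big(c_Dw_D+O(h)\big).\tag{12}$$

**The learner cannot compute $w_D$.** Fix the seed. Let $X_i$ be the random data in $L_i$, so that $X_1,\dots,X_K$ are independent. Let $Z_j$ consist of $w_1,\dots,w_{j-1}$ and all states written up to the end of block $j$. We count the output as the last state.

We can reveal $Z_j$ one item at a time, so that each item is a function of the earlier items and a single $X_i$. Conditioning on such an item preserves a product law. Thus $X_1,\dots,X_K$ remain independent given $Z_j$.

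We claim that

$$\Delta(w_j\mid Z_j)\le C\big(1+B/n^{k+1}\big),\qquad1\le j\le D.\tag{13}$$

Block $1$ misses $\tau_1$, so $w_1$ is independent of $Z_1$, and Lemma 3.1 gives the case $j=1$.

Let $j\ge2$ and condition on $Z_{j-1}$. The vector $w_{j-1}$ is then a function of $X_{\tau_{j-1}}$, and the states of block $j$ do not use $X_{\tau_j}$. So $P_j$, which is part of $X_{\tau_j}$, is independent of $Z_j$ given $Z_{j-1}$. By (6),

$$\begin{aligned}\Delta(w_j\mid Z_j)&=\Delta\big(P_j(w_{j-1})\mid w_{j-1},Z_{j-1}\big)\\&\le C\big(1+\Delta(P_j\mid Z_{j-1})+\Delta(w_{j-1}\mid Z_{j-1})\big).\end{aligned}$$

The tensor tuple $P_j$ is independent of $w_1,\dots,w_{j-2}$. The rest of $Z_{j-1}$ excludes the output and has at most $rB$ bits. Therefore

$$\Delta(P_j\mid Z_{j-1})\le\Delta(P_j)+\frac{rB\log2}{kd^{k+1}}.$$

Lemma 3.1 and induction now give (13).

Finally, let $\hat w$ be the $x_D$ component of the output divided by $c_Dh^{a_D}$. It is a function of $Z_D$, so $S(w_D\mid Z_D)\le S(w_D-\hat w)$. By (4),

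$$\mathbb E\|w_D-\hat w\|^2\ge k\,e^{-2\Delta(w_D\mid Z_D)}.$$

Insert (13) and average over the seed. Then (12) and the triangle inequality in $L^2$ give the bound (9) for the random tasks (10), and hence for the worst tasks. ∎

*Proof of (b).* Put $F_i=-\nabla(L_i+\frac h4\|\nabla L_i\|^2)$. Its derivatives of each fixed order are bounded on the unit ball, independently of $n$. For small $h$, the solution of (1) stays in that ball up to time $h$. Let $\xi(t)=\sum_{j\ge1}\xi_jt^j$ be its formal Taylor series, with $h$ held fixed. Then

$$\theta(h)=\sum_{j<a_D}\xi_jh^j+O(h^{a_D}),\qquad(j+1)\xi_{j+1}=[t^j]\sum_iF_i(\xi(t)),\tag{14}$$

where $[t^j]$ extracts a coefficient. We first describe a learner with exact arithmetic.

For $b\ge1$, write $\xi_{<b}$ and $\xi_{\ge b}$ for the two parts of the series. The *summary of level $b$* of task $i$ consists of the tensors

$$A_{m,l}=\frac1{m!}[t^l]\,\nabla^mF_i(\xi_{<b}(t)),\qquad0\le m<k,\quad0\le l<kb.$$

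It can be computed from $L_i$ and $\xi_{<b}$. Taylor's formula gives

$$F_i(\xi(t))\equiv\sum_{m<k}\sum_{l<kb}t^lA_{m,l}\big(\xi_{\ge b}(t),\dots,\xi_{\ge b}(t)\big)\pmod{t^{kb}}.$$

So for $j<kb$, the summary and $\xi_1,\dots,\xi_j$ determine $[t^j]F_i(\xi(t))$.

Let $D_s$ be the depth of $(\sigma_1,\dots,\sigma_s)$. In phase $s$, the learner computes $\xi_j$ for $j<a_{D_s}$. It then replaces its summary of the current task by one of level $a_{D_s}$.

We check by induction that this is possible. If $D_s=1$, no coefficient is needed. Otherwise each task $i\ne\sigma_s$ was last visited in some phase $s'<s$. Phases $s'+1,\dots,s$ miss task $i$, so $D_{s'}\ge D_s-1$. The stored summary of task $i$ therefore has level at least $a_{D_s-1}$. The recursion in (14) can thus be run for all $j<ka_{D_s-1}=a_{D_s}-1$, as required. In the last phase the learner outputs the sum in (14).

It remains to round. Each exact $A_{m,l}$ lies in a ball of radius $C$ in a normed space of dimension at most $n^k$. This ball has an $h^{a_D}$-net of size at most $(3Ch^{-a_D})^{n^k}$. The learner stores a net point nearest to each computed tensor, using $O(n^k\log(1/h))$ bits in all.

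Each phase applies a bounded number of sums and contractions to stored tensors and to derivatives of $F_{\sigma_s}$ at zero. These operations are Lipschitz on bounded sets, independently of $n$. Rounding turns an error $\delta$ into at most $2\delta+h^{a_D}$. By induction over the phases, all errors are $O(h^{a_D})$. ∎

**Corollary 4.3.** *Let $p>1$, and let $k$ be the least positive integer with $1+k+\dots+k^{D-1}\ge p$. On a schedule of depth $D$, following (1) to order $p$ costs $\Theta(n^k\log(1/h))$ bits.*

*Proof.* Part (b) gives the learner. For $k=1$, the lower bound is (3). For $k\ge2$, apply (a) with $k-1$ and put $a=a_D(k-1)<p$. Drift at most $Ah^p$ forces $ce^{-CB/n^k}\le Ah^{p-a}+Ch$. Taking logarithms gives the claim. ∎

**Interpretation:** *Memory helps in jumps.* Throughout the range $Cn^k\log(1/h)\le B\le n^{k+1}$, the best drift is $\Theta(h^{a_D(k)})$. For example, a learner that already keeps enough gradients gains nothing in the worst-case order by adding a Hessian approximation that fits in $n^2$ bits.

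*Replay helps much more once Hessians fit.* For two alternating tasks, the optimal drift exponents are as follows.

| Memory, up to a factor $O(\log(1/h))$ | 2 phases | 3 phases | 4 phases | $r$ phases |
|---|---|---|---|---|
| $n$ | 2 | 3 | 4 | $r$ |
| $n^2$ | 3 | 7 | 15 | $2^r-1$ |
| $n^3$ | 4 | 13 | 40 | $(3^r-1)/2$ |

**Remark 4.4.** Both proofs remain valid when the IGR terms are deleted. Theorem 4.2 and Corollary 4.3 therefore also hold for plain joint training, $\dot\theta=-\nabla\sum_iL_i$.

## 5 Conflict terms and memory in single-pass settings

We return to the setting of [1], where task $1$ is seen once and then task $2$ is seen once. The next theorem identifies which mixtures of the two conflict terms are cheap.

**Theorem 5.1.** *Consider the schedule $(1,2)$ and equation (2), with fixed real $\lambda$ and $\mu$.*

*(a) If $\lambda+\mu\ne1$, every order $2<p\le3$ costs $\Theta(n^2\log(1/h))$ bits. Every learner with at most $n^2$ bits has drift at least $ch^2$.*

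*(b) If $\lambda+\mu=1$, every order $1<p\le3$ costs $\Theta(n\log(1/h))$ bits, while every order $3<p\le4$ costs $\Theta(n^3\log(1/h))$ bits. Every learner with at most $n^3$ bits has drift at least $ch^3$.*

*Proof.* The conflict terms in (2) add up to

$$-\frac h2\big((\lambda+\mu)H_1g_2+(\lambda-\mu)H_2g_1\big).\tag{15}$$

**Upper bounds.** Write the vector field of (2) as $G_0+hG_1$. With all derivatives evaluated at zero, Taylor expansion gives

$$\theta(h)=-h(g_1+g_2)+\frac{h^2}2\big((1-\lambda-\mu)H_1g_2+(1-\lambda+\mu)H_2g_1\big)+h^3W+O(h^4),\tag{16}$$

where

$$W=\tfrac12(\nabla G_0\,G_1+\nabla G_1\,G_0)+\tfrac16\big(\nabla^2G_0(G_0,G_0)+(\nabla G_0)^2G_0\big).$$

The vector $W$ involves at most third derivatives of the losses. So for $q=2,3$, storing the first $q$ derivatives of $L_1$ to accuracy $h^4$ yields drift $O(h^{q+1})$. With nets as before, this takes $O(n^q\log(1/h))$ bits.

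If $\lambda+\mu=1$, the term $H_1g_2$ disappears from (16). Then

$$\hat\theta=-hg_1-h\nabla L_2(-\mu hg_1)$$

has drift $O(h^3)$, and it needs only a rounded copy of $g_1$.

**Lower bounds.** The linear bound is (3). For the others, use the tasks (10) with $D=2$, $\tau_1=2$ and $\tau_2=1$. We compute how (15) changes (11).

In the rescaling, $x_1=O(h)$ and $x_2=O(h^{k+1})$. The $x_1$ component of (15) is $O(h)$. The two relevant $x_2$ components are

$$\begin{aligned}(H_2g_1)_{x_2}&=\tfrac14x_2-\tfrac\varepsilon2P_2(x_1)=O(h^k),\\(H_1g_2)_{x_2}&=\tfrac14x_2-\varepsilon\nabla P_2(x_1)\big(\tfrac12x_1-\varepsilon w_1\big)=\varepsilon^2\nabla P_2(x_1)w_1+O(h^k).\end{aligned}$$

Thus $y_1'=\varepsilon w_1+O(h)$ as before, and

$$y_2'=\varepsilon P_2(y_1)-\frac{\lambda+\mu}2\,\varepsilon^2\nabla P_2(y_1)w_1+O(h).$$

Homogeneity gives $\nabla P_2(\varepsilon uw_1)w_1=k(\varepsilon u)^{k-1}w_2$. Integrating over $0\le u\le1$, we obtain (12) with

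$$c_2=\varepsilon^{k+1}\Big(\frac1{k+1}-\frac{\lambda+\mu}2\Big).$$

The entropy bound (13) does not involve the equation. So (9) holds for (2), with $a_2=k+1$, whenever $c_2\ne0$. If $\lambda+\mu\ne1$, take $k=1$. If $\lambda+\mu=1$, take $k=2$, for which $c_2=-\varepsilon^3/6$. The drift bounds follow from (9) for small $h$, and the memory bounds follow as in Corollary 4.3. ∎

**Interpretation:** *The conflict can be exchanged but not cheaply removed.* With $o(n^2\log(1/h))$ bits, a single-pass learner can follow (2) with drift $O(h^3)$ only if $\lambda+\mu=1$. Removing the Lie bracket brings back the multitask term at full strength. Rewarding gradient alignment ($\lambda<0$) forces a larger bracket than sequential gradient descent has. The reason is that both conflict terms contain $H_1g_2$, the curvature of the old task along a gradient that is not yet known when that task leaves.

*The drift in [1] is hard to improve.* Both equations of [1] lie on this line. For either one, the gradient steps studied there attain the optimal drift order among all single-pass learners with up to $n^3$ bits.

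## 6 Conclusion

We determined the memory needed to remove the conflict terms to any order in the learning rate, on any fixed schedule. Between $Cn^k\log(1/h)$ and $n^{k+1}$ bits, the optimal drift exponent is $1+k+\dots+k^{D-1}$. Cancelling both first-order conflict terms of [1] requires either Hessian-sized memory or a return to the first task, and either one suffices.

Like the results of [1], these statements are local, covering a training time $h$. They are also worst-case statements, with constants that depend on the schedule and on $k$. A task with a short description, such as a small batch, can simply be stored. Any method that cancels the conflict in one pass from a small summary must rely on some structure of the tasks beyond smoothness and strong convexity.
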